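# Dual greedy systems and convex geometries: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujishige showed that the dual greedy systems in which every inequality occurs in some greedy basis, and whose basis matrices have consecutive 1's in each column, are exactly the systems that Kashiwabara and Okamoto studied on convex geometries. We give a short, self-contained proof. It rests on one induction, which yields at the same time that the reachable sets are closed under intersection and that the choice function is hereditary on them. We also give direct proofs of the convexity criterion for primal feasibility, when greedy expansions are unique, and of the submodularity criterion, for convex geometries.

*Keywords:* Dual greedy algorithm; Choice function; Convex geometry; Submodularity

## 1. Introduction

For certain systems of linear inequalities, a greedy rule finds a set of inequalities that are tight at a maximizer of any given nonnegative linear objective. Polymatroids [4] are the classical case. Faigle and Kern [5] and Krüger [11] treated systems indexed by the antichains of a poset, and Kashiwabara and Okamoto [7] treated systems indexed by the extreme sets of a convex geometry [3]. Fujishige [6] started from an arbitrary choice function. His main result [6, Theorems 3.2 and 3.3] is that a consecutive 1's condition leads back precisely to the class of [7].

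The proof in [6] checks that two chosen elements can be deleted together, and then invokes a local characterization of antimatroids [9]. That route also needs the chosen elements to be exactly the extreme points, which is not proved separately there. For the polyhedral conclusions it refers to [7].

Here we replace the local characterization by a direct induction (Lemma 3.1), which uses substitutability once and involves no rearrangement of orderings. The convex geometry, the identification of its extreme points, and the uniqueness of greedy expansions each follow in a few lines. Section 2 fixes the setting and proves the convexity criterion [6, Theorem 2.1]. Section 3 proves the main result. Section 4 proves the submodularity criterion, so that nothing is imported from [7]. The theorems are known, and our contribution is the proofs.

## 2. Dual greedy systems

Let $E$ be a set with $n\ge1$ elements. We write $X-e$ for $X\setminus\{e\}$, $\chi_X$ for the characteristic vector of $X$, and $x(X)$ for $\sum_{e\in X}x(e)$. A *choice function* $C$ assigns to each $X\subseteq E$ a set $C(X)\subseteq X$, nonempty whenever $X$ is. Let $\mathcal A$ be its image, and let $f:\mathcal A\to\mathbb R$ satisfy the normalization $f(\emptyset)=0$. Consider the system

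$$x(A)\le f(A)\qquad(A\in\mathcal A),\tag{2.1}$$

with solution set $P(f)\subseteq\mathbb R^E$. For $w\in\mathbb R^E_+$ the dual greedy algorithm runs as follows.

> Put $Z_1=E$ and $w_1=w$. For $i=1,\dots,n$:
>
> - put $X_i=C(Z_i)$ and choose $e_i\in X_i$ minimizing $w_i$ on $X_i$;
> - put $\lambda_i=w_i(e_i)$, $\;w_{i+1}=w_i-\lambda_i\chi_{X_i}$, and $Z_{i+1}=Z_i-e_i$.

Each $w_i$ is nonnegative and vanishes outside $Z_i$, so

$$w=\sum_{i=1}^n\lambda_i\chi_{X_i},\qquad\lambda_i\ge0.\tag{2.2}$$

Since $e_i\in X_i$ and $e_i\notin X_j$ for $j>i$, the equations $x(X_i)=f(X_i)$ are triangular. Their unique solution $v$ is a *dual greedy solution*. We say that the algorithm *works*, and that (2.1) is a *dual greedy system*, if every dual greedy solution lies in $P(f)$. In that case (2.2) shows that $v$ maximizes $w\cdot x$ over $P(f)$.

A *path* is a sequence of sets in which each set $Z$ but the last is followed by $Z-e$ for some $e\in C(Z)$. It is *complete* if it runs from $E$ to $\emptyset$. Let $\mathcal F$ be the family of sets reachable from $E$ by paths, including $E$ and $\emptyset$.

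Given a complete path $Z_1,\dots,Z_{n+1}$ and any $\lambda_i\ge0$, define $w$ by (2.2) with $X_i=C(Z_i)$. The algorithm can then follow this path and return these coefficients, because $\sum_{j\ge i}\lambda_j\chi_{X_j}$ equals $\lambda_i$ at $e_i$ and is at least $\lambda_i$ on $X_i$. Thus the runs of the algorithm are exactly the complete paths.

We keep the labels of [6] for the following assumptions.

- **(A0)** Every nonempty member of $\mathcal A$ occurs in some run; equivalently, $\mathcal A=\{C(Z)\mid Z\in\mathcal F\}$.
- **(A1)** The nonzero terms of (2.2) depend only on $w$.
- **(A3)** In every run, the matrix with rows $\chi_{X_1},\dots,\chi_{X_n}$ has consecutive 1's in each column.

Under (A1), the formula $\hat f(w)=\sum_i\lambda_if(X_i)$ defines a function on $\mathbb R^E_+$.

**Theorem 2.1.** *Under (A0) and (A1), the algorithm works if and only if $\hat f$ is convex.*

**Proof.** If the algorithm works, then $\hat f(w)=\max\{w\cdot x\mid x\in P(f)\}$, which is convex.

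Conversely, let $\hat f$ be convex and let $v$ be the dual greedy solution for $X_1,\dots,X_n$. The convex function $\hat f(w)-w\cdot v$ vanishes on the cone generated by the $\chi_{X_i}$, and this cone has an interior point. So $0$ is a local, and hence global, minimum value. For $A\in\mathcal A$ we have $\hat f(\chi_A)=f(A)$ by (A0) and (A1). Taking $w=\chi_A$ gives $v(A)\le f(A)$. $\square$

**Remark 1.** Criteria of this kind go back to Lovász [12]; see Ando [1] for antichains. The proof in [6] uses continuity of $\hat f$ and the representation theorem for support functions. Neither is needed above.

## 3. From choice functions to convex geometries

A family $\mathcal L\subseteq2^E$ is a *convex geometry* if it contains $\emptyset$ and $E$, is closed under intersection, and has all maximal chains of length $n$. The last condition says that consecutive members of a maximal chain differ by one element. For $X\in\mathcal L$, the set of *extreme points* is $\operatorname{ex}(X)=\{e\in X\mid X-e\in\mathcal L\}$.

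The substitutability condition of [6] is

**(S)** $\quad C(X)-e\subseteq C(X-e)$ for all $X\in\mathcal F$ and $e\in C(X)$.

**Lemma 3.1.** *Under (S), all $X,Y\in\mathcal F$ satisfy*

$$X\cap Y\in\mathcal F\qquad\text{and}\qquad C(X)\cap Y\subseteq C(X\cap Y).\tag{3.1}$$

**Proof.** We use downward induction on $|X|+|Y|$. The case $Y=E$ is trivial. Otherwise $Y=Y'-b$ with $Y'\in\mathcal F$ and $b\in C(Y')$. Put $W=X\cap Y'$. The induction hypothesis, for both $(X,Y')$ and $(Y',X)$, gives

$$W\in\mathcal F,\qquad C(X)\cap Y'\subseteq C(W),\qquad C(Y')\cap X\subseteq C(W).$$

If $b\notin X$, then $X\cap Y=W$ and we are done. If $b\in X$, then $b\in C(W)$. Hence $X\cap Y=W-b\in\mathcal F$, and $C(X)\cap Y\subseteq C(W)-b\subseteq C(W-b)$ by (S). $\square$

**Theorem 3.2.** *For any choice function $C$, the following are equivalent:*

1. *(A3) holds;*
2. *(S) holds;*
3. *$\mathcal F$ is a convex geometry and $C=\operatorname{ex}$ on $\mathcal F$.*

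**Proof.** (1)$\Leftrightarrow$(2). The column of $e_j$ has a 1 in row $j$ and only 0's below it. So (A3) says that $X_i-e_i\subseteq X_{i+1}$ for $i<n$ in every run. This is (S), since the runs are the complete paths.

(2)$\Rightarrow$(3). By Lemma 3.1, $\mathcal F$ is closed under intersection. Let $Y\subsetneq X$ be members of $\mathcal F$. Along a path from $E$ to $Y$, let $e$ be the first element of $X$ to be deleted, say from $Z$. Then $e\notin Y$ and $X\subseteq Z$, so (3.1) gives $e\in C(Z)\cap X\subseteq C(X)$. Thus

$$C(X)\setminus Y\ne\emptyset\qquad(X,Y\in\mathcal F,\ Y\subsetneq X).\tag{3.2}$$

Since $Y\subseteq X-e\in\mathcal F$, consecutive members of a maximal chain differ by one element. Applying (3.2) when $|X\setminus Y|=1$ gives $\operatorname{ex}(X)\subseteq C(X)$. The reverse inclusion holds by the definition of $\mathcal F$.

(3)$\Rightarrow$(2). For distinct $e,e'\in C(X)$ we have $(X-e)\cap(X-e')\in\mathcal F$, so $e'\in\operatorname{ex}(X-e)=C(X-e)$. $\square$

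**Remark 2.** It is classical that deletion processes in which a removable element stays removable give convex geometries; see [9, Chapter III] and [2]. For nested sets, the inclusion in (3.1) is the heritage, or Chernoff, property, whose connection with convex geometries appears in [8, 10]. The induction is a relative of Newman's diamond argument [13]. The saving comes from proving both parts of (3.1) together and using the hypothesis in both orders.

In a convex geometry, let $\tau(S)$ be the least member containing $S\subseteq E$. Minimality gives

$$\operatorname{ex}(\tau(S))\subseteq S.\tag{3.3}$$

Under (A3) we use this notation for $\mathcal F$, and for $X\in\mathcal F$ we have

$$\tau(C(X))=X,\qquad\qquad C(\tau(A))=A\quad\text{for all }A\subseteq C(X).\tag{3.4}$$

The first equality follows from (3.2), since $C(X)\subseteq\tau(C(X))\subseteq X$. For the second, (3.1) gives $A\subseteq C(X)\cap\tau(A)\subseteq C(\tau(A))$, and (3.3) gives the reverse inclusion.

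We can now prove the main result. Class (b) below is that of Kashiwabara and Okamoto.

**Theorem 3.3.** *The following classes of systems, and hence their classes of polyhedra, coincide:*

- *(a) the dual greedy systems whose choice function satisfies (A0) and (A3);*
- *(b) the systems $x(\operatorname{ex}(X))\le f(\operatorname{ex}(X))$ $(X\in\mathcal L)$, with $\mathcal L$ a convex geometry on $E$, for which the algorithm works with the rule $X_i=\operatorname{ex}(Z_i)$.*

*Moreover, (A3) implies (A1).*

**Proof.** By (A0) and Theorem 3.2, a system in (a) lies in (b) with $\mathcal L=\mathcal F$.

Conversely, given $\mathcal L$, put $C(S)=\operatorname{ex}(\tau(S))$. This is a subset of $S$ by (3.3). It is nonempty when $S$ is, because $\tau(S)$ lies on a maximal chain. So $C$ is a choice function that extends $\operatorname{ex}$ and has the same image. Its complete paths are exactly the maximal chains of $\mathcal L$. Hence $\mathcal F=\mathcal L$, (A0) holds, and (A3) follows from Theorem 3.2. The runs of the algorithm are unchanged, so a system in (b) lies in (a).

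Finally, assume (A3) and consider an expansion (2.2) of $w\ne0$ along a complete path. Let $\lambda_i$ be its first positive coefficient. Then $C(Z_i)\subseteq\operatorname{supp}w\subseteq Z_i$, so $Z_i=\tau(\operatorname{supp}w)$ by (3.4). Also $\lambda_i=\min\{w(e)\mid e\in C(Z_i)\}$, the minimum being attained at $e_i$. Thus $w$ determines the first nonzero term. Subtracting that term and repeating proves (A1). $\square$

**Remark 3.** Assumption (A3) concerns $C$ alone, and does not make the algorithm work for every $f$. For example, when $C(X)=X$ the function $f$ must be submodular. The next section determines the functions that occur in Theorem 3.3.

## 4. Submodularity and primal feasibility

Throughout this section we assume (A0) and (A3). For $A,B\in\mathcal A$ put

$$\begin{aligned}A\vee B&=C(\tau(A\cup B)),\\ A\sqcap B&=(A\cup B)\cap C(\tau(A)\cap\tau(B)),\\ A\diamond B&=(A\cap B)\setminus(A\vee B).\end{aligned}$$

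These sets lie in $\mathcal A$, which is closed under taking subsets by (3.4). Call the pair $A,B$ *balanced* if

$$\chi_A+\chi_B=\chi_{A\vee B}+\chi_{A\sqcap B}+\chi_{A\diamond B}.\tag{4.1}$$

Call $f$ *c-submodular* if every balanced pair satisfies

$$f(A)+f(B)\ge f(A\vee B)+f(A\sqcap B)+f(A\diamond B).\tag{4.2}$$

A *local pair* is a pair $A=C(Z-a)$, $B=C(Z-b)$, where $Z\in\mathcal F$ and $a,b\in C(Z)$ are distinct. For such a pair, (3.4) gives $\tau(A)=Z-a$ and $\tau(B)=Z-b$. Together with (S), this yields

$$A\vee B=C(Z),\qquad A\sqcap B=(A\cup B)\setminus\{a,b\},\qquad A\diamond B=(A\cap B)\setminus C(Z).\tag{4.3}$$

Every local pair is balanced. Indeed, both sides of (4.1) equal 1 at $a$ and $b$, and equal 2 on the rest of $C(Z)$. Outside $C(Z)$ the identity reads $\chi_A+\chi_B=\chi_{A\cup B}+\chi_{A\cap B}$.

**Theorem 4.1.** *Under (A0) and (A3), the following are equivalent:*

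1. *the algorithm works;*
2. *$f$ is c-submodular;*
3. *(4.2) holds for all local pairs.*

**Proof.** (1)$\Rightarrow$(2). Let $A,B$ be balanced. By (3.1) and (3.4),

$$A\diamond B\subseteq A\cap B\subseteq A\sqcap B\subseteq A\cup B.$$

So $\tau(A\diamond B)$, $\tau(A\sqcap B)$ and $\tau(A\cup B)$ lie on one maximal chain of $\mathcal F$, that is, on one complete path. By (3.4), its dual greedy solution $v$ is tight at $A\diamond B$, $A\sqcap B$ and $A\vee B$. By (4.1), the right-hand side of (4.2) equals $v(A)+v(B)$, which is at most $f(A)+f(B)$.

(2)$\Rightarrow$(3). Local pairs are balanced.

(3)$\Rightarrow$(1). Say that $v\in\mathbb R^E$ is *greedy for* $Z\in\mathcal F$ if $v(C(X))=f(C(X))$ for every $X$ on some path from $Z$ to $\emptyset$. We prove by induction on $|Z|$ that such a vector satisfies $v(D)\le f(D)$ for all $D\in\mathcal A$ with $D\subseteq Z$. The case $Z=\emptyset$ is trivial, and the case $Z=E$ is (1).

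Let the path begin by deleting $a$. Then $v$ is also greedy for $Z-a$, so we may assume $a\in D$. If $C(Z)\subseteq D$, then (3.4) gives $\tau(D)=Z$ and $D=C(Z)$, so $v(D)=f(D)$. Otherwise choose $b\in C(Z)\setminus D$, and consider the local pair $A=C(Z-a)$, $B=C(Z-b)$. By (4.1) and (4.3),

$$r:=\chi_D+\chi_A-\chi_{C(Z)}=\chi_D+\chi_{A\sqcap B}+\chi_{A\diamond B}-\chi_B.$$

Since $a\in D$, $b\notin D$ and $C(Z)-a\subseteq A$, the first expression shows that $r$ is nonnegative and vanishes outside $W=Z-a-b\in\mathcal F$.

Run the algorithm from $W$ with weight $r$. This gives $r=\sum_i\lambda_i\chi_{C(W_i)}$, with $\lambda_i\ge0$, along a path $(W_i)$ from $W$ to $\emptyset$. Put $Z-b$ in front of this path, as (S) permits, and solve the resulting triangular equations. We obtain a vector $u$ that is greedy for $Z-b$ and tight at $B$ and at every $C(W_i)$.

The induction hypothesis for $v$ and $Z-a$ gives

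$$r\cdot v\le\sum_i\lambda_if(C(W_i))=r\cdot u.$$

The induction hypothesis for $u$ and $Z-b$ applies to $D$, $A\sqcap B$ and $A\diamond B$. Therefore

$$\begin{aligned}v(D)+f(A)-f(C(Z))=r\cdot v&\le r\cdot u\\ &\le f(D)+f(A\sqcap B)+f(A\diamond B)-f(B)\\ &\le f(D)+f(A)-f(C(Z)),\end{aligned}$$

where the last step is (4.2). Hence $v(D)\le f(D)$. $\square$

**Remark 4.** The notion of c-submodularity and the equivalence of (1) and (2) are due to Kashiwabara and Okamoto [7], who extended Krüger's result [11]. A related local test is [6, Lemma 4.2]. The definition (4.1)–(4.2) is given as recalled from [7]. We have not checked it, or compared the induction above, against the full text of that paper. None of our proofs depends on this, since class (b) of Theorem 3.3 is defined by the success of the algorithm.
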